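# How Much Can Weighted Ridge Regression Be Improved under Sparse Weak Signals? Exact Constants over All Designs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We estimate a linear combination of the strong coefficients in a Gaussian linear model with known variance and normalized fixed design. The set of strong covariates is given. At most $s$ other coefficients are nonzero, their positions are unknown, and each is bounded by $h\sigma/\sqrt n$. We study the largest factor, over all designs, by which any estimator can reduce the maximum mean squared error of the best weighted ridge estimator. For fixed $h$, which is the weak signal condition of Gao, Ahmed and Feng, this factor is $(1+o(1))(\log s/\log\log s)^2$ as $s\to\infty$. For $h=s^{-a}$ with $0<a<1$, its limit is a step function of $a$, away from the jumps $a=1/6,1/10,1/14,\dots$. The steps are the Ibragimov–Khas'minskii constant (about $1.25$) and the odd squares $9,25,49,\dots$. When $h^2/\log s\to\infty$, the factor is $(1+o(1))h^2\log s$. The minimax lower bounds need no incoherence or sparse eigenvalue condition, and explicit examples attain them.

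*Keywords:* Ibragimov–Khas'minskii constant; Minimax risk; Moment matching; Post selection; Ridge regression; Weak signals.

## 1 Introduction

Regression models with many covariates often contain a few strong effects, a larger number of weak ones, and many that are exactly zero. We work with the fixed design model
$$
y=X\beta+\varepsilon,\qquad \varepsilon\sim N(0,\sigma^2I_n), \tag{1}
$$
where $\sigma$ is known and the $p$ columns of $X$ satisfy $\|x_k\|^2\le n$.

Gao, Ahmed and Feng (2017), called GAF below, split the covariates into a strong set $S_1$, a weak set $S_2$ and a null set $S_3$. Their target is a linear combination of the strong coefficients. After selecting $S_1$, they fit a ridge regression that leaves $S_1$ unpenalized. They threshold this fit, as in Shao and Deng (2012), to look for $S_2$, and then shrink toward least squares on $S_1$. The ridge step is linear in $y$, and the later steps are not. We ask how much these steps, or any other nonlinear steps, can gain.

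For a convex parameter set the answer is classical. The minimax affine risk for a linear functional is at most $1.25$ times the minimax risk (Ibragimov and Khas'minskii, 1985; Donoho, Liu and MacGibbon, 1990; Donoho, 1994). Li (1982) and Armstrong, Kolesár and Kwon (2020) obtain the optimal linear estimators as regularized regressions. Sparsity of the weak signals is a nonconvex constraint, so this theory does not apply.

Without convexity, linear estimators can be far from minimax (Cai and Low, 2004). Minimax rates are known for the sum of a sparse normal mean vector (Collier, Comminges and Tsybakov, 2017) and, in certain sparsity ranges, for one coefficient under random designs (Cai and Guo, 2017; Javanmard and Montanari, 2018). Closest to our extremal example is Kotekal and Gao (2024). They find, up to constants, the minimax risk for a common normal mean observed with sparse unbounded shifts. These results give rates for particular designs. We know of no earlier determination of the constant that replaces $1.25$ for sparse weak signals.

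Our contributions are the following.

1. We bound the minimax risk from below in terms of the best weighted ridge risk, for every design and every linear combination of the strong coefficients.
2. We construct designs and estimators that attain the bound with its leading constant. This determines the largest possible gain in the ranges listed in Theorem 3.
3. We show that the risk formula stated by GAF for their weighted ridge estimator cannot hold for any estimator without a further assumption.

The combination of moment matching priors and Hermite polynomial estimators is due to Lepski, Nemirovski and Spokoiny (1999) and Cai and Low (2011). The latter obtain a sharp $(\log\log n/\log n)^2$ risk for the average absolute value of bounded normal means. The new difficulty here is that correlated covariates can amplify the moments that are not matched. We remove it by spending $o(s)$ weak coefficients to cancel the fluctuations of the others.

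Section 2 describes the model and Section 3 the estimators. Section 4 states the results, and Section 5 discusses what remains open. The proofs are in the Appendix.

## 2 Model description and notation

### 2.1 Signal strength

Put $Y=y/\sigma$, $A=X/\sqrt n$ and $\theta=\sqrt n\beta/\sigma$. Then (1) becomes
$$
Y=A\theta+Z,\qquad Z\sim N(0,I_n),
$$
and the columns of $A$ satisfy $\|a_k\|\le1$. Write $A=(A_1,U)$, where $A_1$ contains the columns in $S_1$ and has full column rank. The target is $d'\theta_1$, where $\theta_1=\theta_{S_1}$ and $d\neq0$. For an integer $s$ and $h>0$, the parameter set is
$$
\Theta(s,h)=\Big\{\theta:\ \#\{k\notin S_1:\theta_k\ne0\}\le s,\ \ \max_{k\notin S_1}|\theta_k|\le h\Big\}.
$$
Conditions (A2″) and (A3) of GAF correspond to a fixed $h=\delta_{\max}/\sigma$. Estimators may use $S_1$, $s$ and $h$, but not the positions of the weak signals.

### 2.2 Risks

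Let
$$
R=\inf_T\ \sup_{\theta\in\Theta(s,h)}E_\theta(T-d'\theta_1)^2,
$$
and let $L$ be the same infimum over affine estimators. The quantity of interest is
$$
\Gamma(s,h)=\sup\,L/R,
$$
where the supremum is over all $n$, $p$, $A$, $S_1$ and $d$ as above.

Let $\rho(\tau)$ be the minimax risk for estimating $x\in[-\tau,\tau]$ from one $N(x,1)$ observation. The Ibragimov–Khas'minskii constant is
$$
\mu^*=\sup_{\tau>0}\frac{\tau^2/(1+\tau^2)}{\rho(\tau)}\approx1.25 .
$$
When $h^2=o(\log s)$, we write
$$
\ell=\frac{\log s}{\log(h^{-2}\log s)}.
$$
The standard normal density is $\phi$, and $\preceq$ is the semidefinite order.

## 3 Estimation strategies

### 3.1 Weighted ridge estimation

For nonrandom penalties $r_k\in[0,\infty]$, a weighted ridge estimator is any minimizer $\hat\theta$ of
$$
\|Y-A\theta\|^2+\sum_{k\notin S_1}r_k\theta_k^2 .
$$
An infinite penalty forces $\theta_k=0$. Equal penalties give the ridge step of GAF.

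**Proposition 1.** *There are penalties, depending only on $(A,S_1,d,s,h)$, for which $d'\hat\theta_1$ is linear in $Y$ and has maximum risk $L$ over $\Theta(s,h)$.*

This is a version of the results of Li (1982) and Armstrong, Kolesár and Kwon (2020). It shows that $\Gamma(s,h)$ is the largest possible improvement on optimally weighted ridge regression.

### 3.2 Two nonlinear corrections

Our main example has one strong covariate, with index $0$:
$$
n=\lceil s(\log s)^3\rceil,\qquad A=(n^{-1/2}\mathbf 1,\ I_n),\qquad d=1. \tag{2}
$$
Thus $Y_k=\theta_0/\sqrt n+\theta_k+Z_k$. Least squares on $S_1$ gives $\sqrt n\,\bar Y$. Both estimators below correct a simple location estimate by an odd function of its residuals.

For odd $K\ge 3$, let $g=(1+s/n)h$, let $T_K$ be the Chebyshev polynomial, and put
$$
P(x)=g\,T_K(x/g)/T_K'(0).
$$
Let $f$ be the polynomial satisfying $Ef(x+W)=P(x)$ for $W\sim N(0,1-1/n)$. Define
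$$
\hat\theta_0^{\,\rm C}=\sqrt n\,\bar Y+n^{-1/2}\sum_{k=1}^nf(Y_k-\bar Y). \tag{3}
$$
For $K=3$ this is a skewness correction:
$$
\hat\theta_0^{\,\rm C}=\sqrt n\,\bar Y-\frac{4}{3g^2\sqrt n}\sum_k(Y_k-\bar Y)^3 .
$$

For larger signals we use a Fourier correction, in the spirit of Cai and Jin (2010) and Kotekal and Gao (2024). Let $n_1$ be the least odd integer above $n/\log s$, and let $\tilde Y$ be the median of $Y_1,\dots,Y_{n_1}$. With $\omega^2=\log s-4\log\log s$, define
$$
\hat\theta_0^{\,\rm F}=\sqrt n\Big[\tilde Y+\frac{e^{\omega^2/2}}{\omega(n-n_1)}\sum_{k>n_1}\sin\{\omega(Y_k-\tilde Y)\}\Big]. \tag{4}
$$

## 4 Asymptotic properties

Throughout, $s\to\infty$, and $h$ and $K$ may depend on $s$.

### 4.1 A lower bound for every design

**Theorem 1.** *The following bounds hold uniformly over $n$, $p$, $A$, $S_1$ and $d$.*

*(i) Let $K\ge1$ be odd, and suppose that for some constant $c>0$,*
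$$
\sum_{j\ge K+2}\frac{(4h^2)^j}{j!}\le s^{-1-c}. \tag{5}
$$
*Then $R\ge(1-o(1))\,L/\max(K^2,\mu^*)$.*

*(ii) If $h^2/\log s\to\infty$, then $R\ge(1-o(1))\,L/(h^2\log s)$.*

*Both bounds remain valid if all strong coefficients are required to exceed any given level.*

The last statement shows that a strong signal condition, such as (A1) of GAF, does not help.

**Remark 1.** Up to factors $s^{o(1)}$ when $K=o(\log s)$, condition (5) says that $s$ orthogonal observations cannot resolve moments of order $K+2$ or higher. Theorem 1 shows that no correlation structure permits a larger gain than this suggests. Without the cancellation step, our proof would need $s^{-2-c}$ in (5) and would lose a factor of four for fixed $h$.

### 4.2 Attainment and the largest gain

**Theorem 2.** *For the design (2), $L=1+s^2h^2/n$. Moreover:*

*(i) If $h^2=o(\log s)$, $K\ge3$ is odd and $\limsup K/\ell<1$, then the maximum risk of (3) over $\Theta(s,h)$ is at most $(1+o(1))L/K^2$.*

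*(ii) For every $h$, the maximum risk of (4) is at most $(1+o(1))s^2/(n\log s)$, and hence at most $(1+o(1))L/(h^2\log s)$.*

These two theorems lead to the main result.

**Theorem 3.** *Let $c>0$ be fixed. As $s\to\infty$, the following hold.*

| | Size of the weak signals | Largest gain |
|---|---|---|
| (i) | $sh\to0$ | $\Gamma\to1$ |
| (ii) | $sh\to\infty$ and $h\le s^{-1/6-c}$ | $\Gamma\to\mu^*$ |
| (iii) | $s^{-1/(2K)+c}\le h\le s^{-1/(2K+4)-c}$, for fixed odd $K\ge3$ | $\Gamma\to K^2$ |
| (iv) | $\log h=o(\log s)$ and $h^2=o(\log s)$ | $\Gamma\sim\ell^2$ |
| (v) | $h^2\asymp\log s$ | $\Gamma\asymp(\log s)^2$ |
| (vi) | $h^2/\log s\to\infty$ | $\Gamma\sim h^2\log s$ |

*In particular, $\Gamma(s,h)\sim(\log s/\log\log s)^2$ for every fixed $h>0$.*

In range (ii), the classical constant for convex sets survives although $\Theta(s,h)$ is not convex. The gain then jumps each time another odd moment of the weak signals becomes estimable. Even moments cause no jump, because reversing the signs of the weak signals preserves them while reversing the bias.

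**Remark 2.** The extremal design in (iii), (iv) and (vi) is well conditioned. In (2), the Gram matrix of the strong column and any $s$ others has eigenvalues within $\sqrt{s/n}$ of one. The example also extends to $p\gg n$. Append $n$ rows and any number of columns supported on them. This does not decrease $L$, and (3) and (4) can ignore the new rows.

**Corollary 1.** *For the design (2) and fixed $h$,*
$$
R\sim\frac{s^2h^2}{n}\Big(\frac{\log\log s}{\log s}\Big)^2\longrightarrow\infty .
$$

**Remark 3.** Theorem 3 of GAF states that their weighted ridge estimator has asymptotic distributional risk one. This risk is normalized by the variance of least squares on $S_1\cup S_2$, which tends to one in our units for the design (2).

This design meets their conditions (B1)–(B4), with (B4) read as an eigenvalue bound. Indeed, $p=n+1$ and Remark 2 applies. If $M_1$ projects off the strong column, then all positive eigenvalues of $X_{S_1^c}'M_1X_{S_1^c}$ equal $n$. Yet by Corollary 1 and the last statement of Theorem 1, every estimator has infinite asymptotic risk along some sequence obeying their (A1), (A2″) and (A3).

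The discrepancy comes from the proof of their Theorem 1, which takes $\beta_{S_1^c}$ to lie in the row space of $M_1X_{S_1^c}$. In (2) this means that the weak coefficients sum to zero, so that they cause no bias.

## 5 Conclusion and discussion

Under the weak signal condition of GAF, no selection, thresholding or shrinkage step can reduce the maximum risk of the best weighted ridge estimator by a factor larger than $(1+o(1))(\log s/\log\log s)^2$. A well conditioned design attains this factor, with an estimator that does not try to locate the weak signals.

The results concern maximum risk with $s$, $h$ and $\sigma$ known. They allow larger gains at particular parameter values, and their error terms vanish slowly. We have not determined the leading constant for $h^2\asymp\log s$, or the shape of the transitions between the steps in Theorem 3.

## Appendix

### Proof of Proposition 1

The convex hull of the permitted weak vectors is
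$$
V=\{v:\|v\|_\infty\le h,\ \|v\|_1\le sh\}.
$$
An estimator $w'Y+w_0$ has finite maximum risk only if $A_1'w=d$, and by symmetry $w_0=0$ is best. Hence
$$
L=\min\{\|w\|^2+N(w)^2:A_1'w=d\},\qquad N(w)=\max_{v\in V}|w'Uv|. \tag{6}
$$
Let $w$ be the minimizer and $N=N(w)$. The subgradient condition gives $v\in V$ and a vector $\zeta$ such that
$$
w=A_1\zeta+NUv,\qquad w'Uv=-N,\qquad d'\zeta=\|w\|^2+N^2=L. \tag{7}
$$
The third identity follows by multiplying the first by $w'$.

Since $v$ minimizes $w'Uv$ and $V$ is invariant under sign changes, $v_ka_k'w\le0$ for every $k$. Put $r_k=-a_k'w/(Nv_k)$ if $Nv_k\ne0$, and $r_k=\infty$ otherwise. The ridge residual $e=Y-A\hat\theta$ satisfies $A_1'e=0$, and $a_k'e=r_k\hat\theta_k$ whenever $r_k<\infty$. By (7), $w'e=-\sum_{k\notin S_1}(a_k'w)\hat\theta_k$. Therefore $w'Y=w'A\hat\theta+w'e=d'\hat\theta_1$. $\square$

### Three lemmas

The first lemma replaces a small coefficient $m$ by a random coefficient that is often zero.

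**Lemma 1.** *Let $K$ be odd, $0<\epsilon<1$ and $h_0>0$. For each $|m|\le\epsilon h_0/K$ there is a random variable $\eta$ with $|\eta|\le h_0$, $\Pr(\eta\ne0)\le\epsilon$ and $E\eta=m$. The laws $Q_m$ of $\eta-m$ have variance at most $\epsilon h_0^2$ and can be chosen as follows.*

*(a) If $K=1$, all the $Q_m$ have the same first two moments.*

*(b) If $K\ge3$, then $Q_m$ and $Q_{-m}$ are supported in $[-h_0,h_0]$ and have the same first $K+1$ moments.*

*Proof.* The variance bound follows from $E\eta^2\le\epsilon h_0^2$.

(a) Write $m=u\epsilon h_0$ and $q=1-\epsilon+\epsilon u^2\in[u^2,1]$. Let $\eta=\pm h_0\sqrt q$ with probabilities $\epsilon(1\pm u/\sqrt q)/2$, and let $\eta=0$ otherwise. Its mean is $m$ and its variance is $\epsilon(1-\epsilon)h_0^2$.

(b) Schur's inequality (Borwein and Erdélyi, 1995, Section 5.1) states that a polynomial $F$ of degree at most $K-1$ satisfies
$$
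\max_{|z|\le1}|F(z)|\le K\max_{|z|\le1}|F(z)|\sqrt{1-z^2}.
$$
Substituting $x^2=1-z^2$ shows that an odd polynomial $H$ of degree at most $K$ satisfies $|H(x)|\le K|x|\max_{[-1,1]}|H|$ for $|x|\le1$.

Let $m\ge0$ and $g_0=h_0-m\ge m$. On such polynomials, with the supremum norm on $[-g_0,g_0]$, the functional $H\mapsto H(m)$ thus has norm at most $Km/g_0$. By the Hahn–Banach and Riesz theorems, a signed measure on $[-g_0,g_0]$ with total variation $M\le Km/g_0$ represents it. Reflecting the negative part gives a positive representing measure $\nu$ of mass $M$, because $H$ is odd.

Set $Q_m=(\delta_{-m}+\nu)/(1+M)$. Its odd moments vanish up to order $K$. Also $|\eta|\le m+g_0=h_0$, and
$$
\Pr(\eta\ne0)\le\frac{M}{1+M}\le\frac{Km}{g_0+Km}\le\frac{Km}{h_0}\le\epsilon .
$$
Take $Q_{-m}$ to be the reflection of $Q_m$. All even moments then agree. $\square$

The second lemma selects the covariates used for cancellation. Column sampling of this kind is familiar from kernel ridge regression (Bach, 2013). Our use of it has the same aim as covariate balancing in randomized experiments (Harshaw et al., 2024).

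**Lemma 2.** *Let $\|a_k\|\le1$, $0<\epsilon_k\le1$, $\sum_k\epsilon_k\le s$ and $C=\sum_k\epsilon_ka_ka_k'$. Let $0<\kappa<1$ and $\lambda=(\log s)^5$. If $s$ exceeds an absolute constant, there is a set $J$ with $|J|\le2\kappa s$ such that*
$$
\kappa C\preceq2\Sigma,\qquad\text{where }\ \Sigma=\lambda I+\sum_{l\in J}a_la_l'.
$$

*Proof.* We use the following inequality (Tropp, 2015, Theorem 7.7.1). Let $W_k$ be independent centered symmetric matrices with $\|W_k\|\le b$ and $\sum_kEW_k^2\preceq V_0$. Then, for $t\ge\|V_0\|^{1/2}+b/3$,
$$
\Pr\Big\{\lambda_{\max}\Big(\sum_kW_k\Big)\ge t\Big\}\le\frac{4\operatorname{tr}V_0}{\|V_0\|}\exp\Big(-\frac{t^2/2}{\|V_0\|+bt/3}\Big).
$$

Include each $k$ in $J$ independently with probability $\kappa\epsilon_k$. Put $D=\kappa C+\lambda I$ and
$$
W_k=(\kappa\epsilon_k-1\{k\in J\})D^{-1/2}a_ka_k'D^{-1/2}.
$$
Then $\|W_k\|\le1/\lambda$ and $\sum_kEW_k^2\preceq\lambda^{-1}\kappa D^{-1/2}CD^{-1/2}$. This last matrix has norm at most $1/\lambda$ and trace at most $s/\lambda^2$. Raise its top eigenvalue to $1/\lambda$ to obtain $V_0$, and take $t=1/2$. Outside an event of probability at most $4(1+s)e^{-3\lambda/28}$,
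$$
\kappa C-\sum_{l\in J}a_la_l'\preceq D/2,
$$
which implies $\kappa C\preceq2\Sigma$. By Markov's inequality, $|J|\le2\kappa s$ with probability at least $1/2$. For large $s$, both events can therefore occur together. $\square$

The third lemma reduces the comparison of two regression mixtures to one dimension.

**Lemma 3.** *Let $\|b_k\|\le1$, $0<\epsilon_k\le1$, $0<\kappa<1$ and $\sum_k\epsilon_kb_kb_k'\preceq\Lambda I$. Let $Q_k^0,Q_k^1,G$ be probability laws on $\mathbb R$. For $u=0,1$, let $\mathbb P_u$ be the law of $\sum_k\xi_kb_k+Z$, where the $\xi_k\sim(1-\kappa\epsilon_k)Q_k^u+\kappa\epsilon_kG$ and $Z\sim N(0,I)$ are independent. With $\Delta_k=Q_k^1-Q_k^0$,*
$$
{\rm TV}(\mathbb P_0,\mathbb P_1)^2\le(\Lambda+2)\sum_k\frac{\chi_k^2}{\kappa\epsilon_k},\qquad \chi_k^2=\int\frac{(\Delta_k*\phi)^2}{G*\phi}.
$$

*Proof.* Give each $b_k$ its own additional coordinate so that it becomes a unit vector, and extend $Z$ accordingly. Observing these coordinates cannot decrease total variation. The matrix $\Omega=(\sqrt{\epsilon_k\epsilon_l}\,b_k'b_l)_{k,l}$ now satisfies $\Omega\preceq(\Lambda+1)I$.

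Define $\mathbb P_u$ for $0\le u\le1$ by using $Q_k^0+u\Delta_k$. Let $I_k$ indicate that $\xi_k$ was drawn from $G$. Put $Z_k=b_k'Z$ and
$$
\psi_k=\frac{1-\kappa\epsilon_k}{\kappa\epsilon_k}\,I_k\,\frac{\Delta_k*\phi}{G*\phi}(\xi_k+Z_k).
$$
The observation $Y$ equals $(\xi_k+Z_k)b_k$ plus a vector independent of $(I_k,\xi_k,Z_k)$. Differentiating the product law one factor at a time therefore gives, for bounded $F$,
$$
\frac{d}{du}E_uF(Y)=E_u\Big[F(Y)\sum_k\psi_k\Big].
$$
It suffices to bound $E_u(\sum_k\psi_k)^2$.

We have $E\psi_k=0$ and $E\psi_k^2\le\chi_k^2/(\kappa\epsilon_k)$. The conditional mean $\bar\psi_k=E(\psi_k\mid Z)$ depends only on $Z_k$, and Jensen's inequality gives $E\bar\psi_k^2\le\chi_k^2$. Given $Z$, the $\psi_k$ are independent. Hence
$$
E\Big(\sum_k\psi_k\Big)^2\le\sum_k\frac{\chi_k^2}{\kappa\epsilon_k}+E\Big(\sum_k\bar\psi_k\Big)^2 .
$$
Expand $\bar\psi_k=\sqrt{\epsilon_k}\sum_{j\ge1}c_{kj}H_j(Z_k)$ in orthonormal Hermite polynomials. The last expectation equals
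$$
\sum_{j\ge1}\sum_{k,l}c_{kj}c_{lj}\,\Omega_{kl}(b_k'b_l)^{j-1}.
$$
By the Schur product theorem, entrywise multiplication by a correlation matrix preserves the bound $\Omega\preceq(\Lambda+1)I$. The expression is thus at most $(\Lambda+1)\sum_k\chi_k^2/\epsilon_k$. $\square$

### Proof of Theorem 1

Take $w,N,v,\zeta$ from (7). If $N=0$, then $L=d'(A_1'A_1)^{-1}d$. This is the minimax risk in the submodel without weak signals, even when $\theta_1$ is confined to a translated orthant. Hence $R=L$. From now on assume $N>0$.

*Step 1: parameters.* For part (i), take $\kappa=1/\log s$ and $G=\delta_0$.

For part (ii), note that $R$ is nondecreasing in $h$, while $L/h^2$ is nonincreasing by (6). We may therefore assume $h\le\log s$. Fix $0<c<1$, and let $K$ be the least odd integer above $(1+c)h\sqrt{\log s}$. Take $\kappa=(h^{-2}\log s)^{1/4}$, and let $G$ be uniform on $[-h_1,h_1]$ with $h_1=(1-2\kappa)h$. It suffices to prove $R\ge(1-o(1))L/K^2$ and then let $c\downarrow0$.

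In both parts $\kappa\to0$ and $\kappa\ge1/\log s$. Put
$$
\epsilon_k=(1-4\kappa)\frac{|v_k|}{h},\qquad h_0=(1-3\kappa)h,\qquad t_0=\frac{(1-3\kappa)(1-4\kappa)}{K}.
$$
Coordinates with $v_k=0$ are set to zero and ignored. We have $\sum_k\epsilon_k\le(1-4\kappa)s$, and $|tv_k|\le\epsilon_kh_0/K$ for $|t|\le t_0$. Fix $J$ and $\Sigma$ from Lemma 2.

*Step 2: the priors.* For $|t|\le t_0$, let $Q_{k,t}$ be the law from Lemma 1 with $m=tv_k$ and $\epsilon=\epsilon_k$. Draw independent variables
$$
\xi_k\sim(1-\kappa\epsilon_k)Q_{k,t}+\kappa\epsilon_kG.
$$
Define the cancelling vector $\gamma$ by $\gamma_l=-a_l'\Sigma^{-1}U\xi$ for $l\in J$, and $\gamma_l=0$ otherwise. For an arbitrary fixed $\theta^\circ$, set
$$
\theta_1=\theta^\circ+t\zeta/N,\qquad \theta_{S_1^c}=tv+\xi+\gamma .
$$
The freedom to choose $\theta^\circ$ gives the last statement of the theorem. Since $U(\xi+\gamma)=\lambda\Sigma^{-1}U\xi$, equation (7) yields
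$$
Y=A_1\theta^\circ+tw/N+\sum_k\xi_kb_k+Z,\qquad d'\theta_1=d'\theta^\circ+tL/N, \tag{8}
$$
where $b_k=\lambda\Sigma^{-1}a_k$. Here $\|b_k\|\le1$, and Lemma 2 gives
$$
\sum_k\epsilon_kb_kb_k'=\lambda^2\Sigma^{-1}C\Sigma^{-1}\preceq(2\lambda/\kappa)I. \tag{9}
$$

*Step 3: the priors concentrate on $\Theta(s,h)$.* The $k$th entry of $tv+\xi$ is nonzero with probability at most $(1+\kappa)\epsilon_k$. These probabilities sum to at most $(1-3\kappa)s$. By Chebyshev's inequality, there are at most $(1-2\kappa)s$ nonzero entries, except with probability at most $1/(\kappa^2s)$. Adding $\gamma$ creates at most $2\kappa s$ more.

Also $|tv_k+\xi_k|\le(1-\kappa)h$. For a draw from $G$ in part (ii), this uses $|tv_k|\le h/K\le\kappa h$.

The $\xi_k$ are centered, are bounded by $2h$, and have variances at most $2\epsilon_kh^2$. Thus $\gamma_l$ is a sum of independent centered terms bounded by $2h/\lambda$, and
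$$
\operatorname{Var}\gamma_l\le2h^2a_l'\Sigma^{-1}C\Sigma^{-1}a_l\le\frac{4h^2}{\kappa\lambda}.
$$
Bernstein's inequality gives
$$
\Pr(\|\gamma\|_\infty>\kappa h)\le2s\exp(-\kappa^3\lambda/10)\to0.
$$
Hence $\Pr\{\theta\notin\Theta(s,h)\}\to0$, uniformly in $t$ and in the design.

*Step 4: the noise in (8) hardly depends on $t$.* Let $\Delta_k=Q_{k,t}-Q_{k,t'}$. If $K=1$, allow any $t,t'\in[-t_0,t_0]$. If $K\ge3$, take $t'=-t$. We claim that, for large $s$,
$$
\chi_k^2\le\epsilon_k^2s^{-1-c}. \tag{10}
$$

In part (i), the Hermite expansion gives $\chi_k^2=\sum_j(\int x^j\,d\Delta_k)^2/j!$. The moments vanish for $j\le K+1$. The others are at most $2\epsilon_kh^2(2h)^{j-2}\le\epsilon_k(2h)^j$ in absolute value. So (5) implies (10).

In part (ii), Taylor's formula and Lemma 1 give
$$
\Big|\int F\,d\Delta_k\Big|\le\epsilon_kh^2\max_{[-h_0,h_0]}|F''|. \tag{11}
$$
Since $|T_j''|\le j^4$ on $[-1,1]$, we have $|\int T_j(x/h)\,d\Delta_k|\le\epsilon_kj^4$. This integral vanishes for $j\le K$.

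Put $\alpha=\sqrt{\log s}/h$, which tends to zero. Cauchy's estimate on the ellipse with semiaxes $h\cosh\alpha$ and $h\sinh\alpha$ bounds the coefficient of $T_j(x/h)$ in $e^{iux}$ by $2\exp(|u|h\sinh\alpha-j\alpha)$. Both $K$ and $1/\alpha$ are bounded by powers of $\log s$, and $K\alpha\ge(1+c)\log s$. Consequently
$$
\Big|\int e^{iux}\,d\Delta_k\Big|\le2\epsilon_ke^{|u|h\sinh\alpha}\sum_{j>K}j^4e^{-j\alpha}\le\epsilon_ke^{|u|h\sinh\alpha}s^{-1-c+o(1)}.
$$
Since $h^2\sinh^2\alpha\sim\log s$, Fourier inversion gives
$$
\|\Delta_k*\phi\|_\infty\le\epsilon_ks^{-1/2-c+o(1)}.
$$
On $[-h_1,h_1]$ we have $G*\phi\ge1/(6h)$. This interval therefore contributes at most $\epsilon_k^2s^{-1-2c+o(1)}$ to $\chi_k^2$.

At distance $z>0$ from that interval, $G*\phi\ge\phi(z+1)/(2h)$, while (11) gives
$$
|\Delta_k*\phi|\le\epsilon_kh^2(z+\kappa h)^2\phi(z+\kappa h).
$$
The remaining contribution is thus at most $\epsilon_k^2s^{o(1)}e^{-\kappa^2h^2/2}$. Because $\kappa^2h^2/\log s\to\infty$, (10) follows.

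By (9), (10) and Lemma 3, the laws of $\sum_k\xi_kb_k+Z$ under $t$ and $t'$ have squared total variation distance at most
$$
(2\lambda/\kappa+2)\,\kappa^{-1}s^{-c}\to0 .
$$
Let $e_s\to0$ be a positive bound, independent of the design, on this distance plus the exceptional probability in Step 3.

*Step 5: reduction to a normal mean.* Put $\tau=\|w\|/N>0$, and choose $0<t_1\le t_0$. Let $\mathcal T=[-t_1,t_1]$ if $K=1$, and $\mathcal T=\{-t_1,t_1\}$ otherwise. Write $x=\tau t$ and $x_1=\tau t_1$.

By (8), the target is $d'\theta^\circ+xL/\|w\|$, and $(L/\|w\|)^2=L(1+\tau^{-2})$. Any estimator of the target thus gives an estimator of $x$. Clip it to $[-x_1,x_1]$, so that its loss is at most $4x_1^2$.

Now ignore the restriction $\theta\in\Theta(s,h)$, and replace the noise law in (8) by its law at $t_1$. Together these change the risk by at most $4x_1^2e_s$. The resulting observation is a randomization of $tw/N+Z$, which has a sufficient statistic with law $N(x,1)$. Hence
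$$
R/L\ge(1+\tau^{-2})\{\mathcal R-4x_1^2e_s\}, \tag{12}
$$
where $\mathcal R$ is the minimax risk for a normal mean in $\tau\mathcal T$.

If $K\ge3$, take $x_1=\min(\tau t_0,1)$. The uniform prior on $\pm x_1$ and Jensen's inequality give
$$
\mathcal R\ge x_1^2e^{-x_1^2/2}\int\frac{\phi(z)}{\cosh(x_1z)}\,dz\ge x_1^2e^{-x_1^2}.
$$
So (12) is at least $(1-11e_s)(1+\tau^{-2})x_1^2e^{-x_1^2}$. If $x_1=1$, the factor following $1-11e_s$ exceeds $1/e>t_0^2$. Otherwise it equals $t_0^2(1+\tau^2)e^{-x_1^2}$. This is at least $t_0^2$, because $e^{x_1^2}\le1+2x_1^2\le1+\tau^2$. In both cases $R/L\ge(1-o(1))/K^2$.

If $K=1$, take $x_1=\min(\tau t_0,e_s^{-1/4})$. By definition, $\mathcal R\ge x_1^2/\{\mu^*(1+x_1^2)\}$. Then (12) gives
$$
R/L\ge\min\{t_0^2,(1+e_s^{1/2})^{-1}\}\,\{1/\mu^*-4e_s-4e_s^{1/2}\}\to1/\mu^*.\qquad\square
$$

### Proof of Theorem 2

For the design (2), problem (6) is convex and invariant under permutations. Its solution is $w=n^{-1/2}\mathbf 1$, so $L=1+s^2h^2/n$. Write $\epsilon=s/n\sim(\log s)^{-3}$.

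(i) Note that $K\le\ell=o(\log s)$ for large $s$. On $[-g,g]$ we have $P(x)=(g/K)\sin\{K\arcsin(x/g)\}$. It follows that
$$
|P(x)|\le\min(g/K,|x|),\qquad |P(x)-x|\le K^2|x|^3/g^2 .
$$
Let $\bar\theta=n^{-1}\sum_{k\ge1}\theta_k$. Then $|\bar\theta|\le\epsilon h$ and $|\theta_k-\bar\theta|\le g$. The bias of (3) is
$$
\sqrt n\,\Big\{\bar\theta+n^{-1}\sum_kP(\theta_k-\bar\theta)\Big\}.
$$
Separating the zero and nonzero $\theta_k$ bounds its absolute value by
$$
\sqrt n\,\{\epsilon g/K+\epsilon^2h+K^2\epsilon^3h\}=(1+o(1))\sqrt n\,\epsilon h/K .
$$

The residuals are independent of $\bar Y$. They have variance at most one and pairwise correlation $-1/(n-1)$. Every positive integer entrywise power of their correlation matrix therefore has norm at most two. Expanding $f$ in Hermite polynomials gives
$$
\operatorname{Var}\hat\theta_0^{\,\rm C}\le1+2M\le3M,\qquad M=\max_{|x|\le g}\sum_{j=1}^K\frac{P^{(j)}(x)^2}{j!},
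$$
where $M\ge P'(0)^2=1$.

The Chebyshev recurrence gives $|T_K(z)|\le5^K$ for complex $|z|\le2$. By Cauchy's estimate, $|P^{(j)}(x)|\le j!\,g^{1-j}5^K/K$ for $|x|\le g$. For $j\le K$ we also have
$$
j!/g^{2j}\le(h^{-2}\log s)^K=s^{K/\ell}.
$$
Thus $M\le h^2s^{K/\ell+o(1)}$. This is negligible compared with $n\epsilon^2h^2/K^2=h^2s^{1-o(1)}$. Since $n\epsilon^2h^2\le L$, part (i) follows.

(ii) Put $D=\theta_0/\sqrt n-\tilde Y$. At most $s$ observations are shifted. Hence $-D$ lies between the order statistics of $Z_1,\dots,Z_{n_1}$ with ranks $(n_1+1)/2\pm s$.

By Hoeffding's inequality, these order statistics are $O(s/n_1)$ outside an event of probability $O(e^{-s^2/n_1})$. They are always bounded by $\max_k|Z_k|$. Since $s/n_1\sim(\log s)^{-2}$, the Cauchy–Schwarz inequality gives
$$
(E|D|^6)^{1/6}=O\{(\log s)^{-2}\}
$$
uniformly in $\theta$.

Let $n_2=n-n_1\sim n$. Given $D$, the mean of $(\hat\theta_0^{\,\rm F}-\theta_0)/\sqrt n$ is
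$$
-D+\frac1{\omega n_2}\sum_{k>n_1}\sin\{\omega(D+\theta_k)\}.
$$
Its absolute value is at most
$$
\frac{s}{n_2\omega}+\frac{s|D|}{n_2}+\frac{\omega^2|D|^3}{6}.
$$
The last two terms are $O\{(\log s)^{-5}\}=o(\epsilon/\omega)$ in $L^2$. The conditional variance is at most $e^{\omega^2}/(\omega^2n_2)=o(\epsilon^2/\omega^2)$. The risk of (4) is therefore at most $(1+o(1))n\epsilon^2/\omega^2$, as claimed. $\square$

### Proof of Theorem 3 and Corollary 1

(i) Let $w=A_1(A_1'A_1)^{-1}d$. The submodel without weak signals gives $R\ge\|w\|^2$. Equation (6) gives $L\le\|w\|^2(1+s^2h^2)$. Also $L\ge R$ always.

(ii) Condition (5) holds with $K=1$, so $\limsup\Gamma\le\mu^*$. For the converse, fix $\tau>0$ and take $n=2$ and $d=1$. Use the strong column $(1,0)'$ and $s$ copies of $(\cos\alpha,\sin\alpha)'$, where $sh\sin\alpha=\tau$ and $\alpha\to0$. Then
$$
Y_1=\theta_0+x\cot\alpha+Z_1,\qquad Y_2=x+Z_2,\qquad |x|\le\tau .
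$$
Equation (6) gives $L=1+\cot^2\alpha\cdot\tau^2/(1+\tau^2)$. Using the minimax estimator of $x$ gives $R\le1+\cot^2\alpha\cdot\rho(\tau)$. Let $s\to\infty$, and then take the supremum over $\tau$.

(iii) The upper bound on $h$ implies (5). The lower bound implies $\limsup K/\ell<1$. Apply Theorems 1(i) and 2(i).

(iv) Put $B=h^{-2}\log s$. Then $B\to\infty$, $\ell\to\infty$ and $B^\ell=s$. For $j\ge\ell$,
$$
\frac{(4h^2)^j}{j!}\le\Big(\frac{4eh^2}{\ell}\Big)^j=\Big(\frac{4e\log B}{B}\Big)^j .
$$
Fix $0<\delta<1$, and let $K$ be the least odd integer above $(1+\delta)\ell$. The sum in (5) is then at most $s^{-1-\delta+o(1)}$, so Theorem 1(i) applies. Theorem 2(i) applies to the greatest odd integer below $(1-\delta)\ell$.

Letting $\delta\downarrow0$ shows that $\Gamma\sim\ell^2$, and that $L/R\sim\ell^2$ for the design (2). For fixed $h$ we have $\ell\sim\log s/\log\log s$, which also proves Corollary 1.

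(v) If $K$ is odd and of the order of a sufficiently large multiple of $\log s$, the $j$th term in (5) is at most $e^{-j}$, and (5) holds. Apply Theorems 1(i) and 2(ii).

(vi) Apply Theorems 1(ii) and 2(ii). $\square$

## References

Armstrong, T. B., Kolesár, M. and Kwon, S. (2020). Bias-aware inference in regularized regression models. arXiv:2012.14823 (revised 2026).

Bach, F. (2013). Sharp analysis of low-rank kernel matrix approximations. *Proceedings of the 26th Conference on Learning Theory*.

Borwein, P. and Erdélyi, T. (1995). *Polynomials and Polynomial Inequalities*. Springer.

Cai, T. T. and Guo, Z. (2017). Confidence intervals for high-dimensional linear regression: minimax rates and adaptivity. *Annals of Statistics* 45.

Cai, T. T. and Jin, J. (2010). Optimal rates of convergence for estimating the null density and proportion of nonnull effects in large-scale multiple testing. *Annals of Statistics* 38.

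Cai, T. T. and Low, M. G. (2004). Minimax estimation of linear functionals over nonconvex parameter spaces. *Annals of Statistics* 32.

Cai, T. T. and Low, M. G. (2011). Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional. *Annals of Statistics* 39.

Collier, O., Comminges, L. and Tsybakov, A. B. (2017). Minimax estimation of linear and quadratic functionals on sparsity classes. *Annals of Statistics* 45.

Donoho, D. L. (1994). Statistical estimation and optimal recovery. *Annals of Statistics* 22.

Donoho, D. L., Liu, R. C. and MacGibbon, B. (1990). Minimax risk over hyperrectangles, and implications. *Annals of Statistics* 18.

Gao, X., Ahmed, S. E. and Feng, Y. (2017). Post selection shrinkage estimation for high-dimensional data analysis. *Applied Stochastic Models in Business and Industry* 33. Numbering follows arXiv:1603.07277.

Harshaw, C., Sävje, F., Spielman, D. A. and Zhang, P. (2024). Balancing covariates in randomized experiments with the Gram–Schmidt walk design. *Journal of the American Statistical Association* 119.

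Ibragimov, I. A. and Khas'minskii, R. Z. (1985). On nonparametric estimation of the value of a linear functional in Gaussian white noise. *Theory of Probability and Its Applications* 29.

Javanmard, A. and Montanari, A. (2018). Debiasing the Lasso: optimal sample size for Gaussian designs. *Annals of Statistics* 46.

Kotekal, S. and Gao, C. (2024). Optimal estimation of the null distribution in large-scale inference. arXiv:2401.06350.

Lepski, O., Nemirovski, A. and Spokoiny, V. (1999). On estimation of the $L_r$ norm of a regression function. *Probability Theory and Related Fields* 113.

Li, K.-C. (1982). Minimaxity of the method of regularization on stochastic processes. *Annals of Statistics* 10.

Shao, J. and Deng, X. (2012). Estimation in high-dimensional linear models with deterministic design matrices. *Annals of Statistics* 40.

Tropp, J. A. (2015). An introduction to matrix concentration inequalities. *Foundations and Trends in Machine Learning* 8.
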